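# Best attainable rate and critical number of trees for weighted maximum likelihood in conditional GEV models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme conditional quantiles can be estimated by fitting a generalized extreme value (GEV) law with local likelihood weights. We determine how accurate this method can be when the responses are exactly GEV and the $p$ covariates are uniform. For a shape $\xi\in(-1,0)$, $C^2$ parameter functions and nonnegative weights that do not use the responses, the best rate that can be guaranteed is $n^{-2/(p+3+4\kappa)}$, where $\kappa$ is $|\xi|$ clipped to $[1/4,1/2]$. The lower bound holds in one explicit model for all such weights, and oracle weights attain it. The method therefore misses the usual rate $n^{-2/(p+4)}$ when $\xi<-1/4$. We then study honest, balanced, randomized forests with leaves of bounded size, for $p\ge2$ and $\xi\neq0$. The estimator is consistent if the number of trees diverges slowly. Once this number exceeds a power of the subsample size, it is inconsistent wherever the endpoint has nonzero gradient. For median forests with small enough subsamples, in a linear model with $-1/2<\xi<0$, we find the critical power and show that the rate deteriorates discontinuously before it is reached.

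## 1 Introduction

Extreme quantile regression describes how the upper quantiles of a response change with a covariate. One approach starts from maxima $Z_1,\dots,Z_n$ with covariates $X_1,\dots,X_n$ and, at a point $x$, maximizes

$$L_n(\theta)=\sum_{i:\,w_i>0}w_i\,\ell_\theta(Z_i),\tag{1}$$

where $\ell_\theta$ is the GEV log-density and $w_i$ measures the proximity of $X_i$ to $x$. Vidagbandji, Berred, Bertelle and Amanton (2026) take the weights from a generalized random forest (Athey et al., 2019) and give an existence and consistency theorem for a local maximizer. Their theorem provides no rate. Its proof keeps the number of trees fixed, and uses a moment condition, labelled (H), which places every observation inside the support of the target law.

Two questions follow. How fast can the estimator converge if the weights are chosen as well as possible? And does it remain consistent, without (H), as trees are added? Both answers depend on one feature of (1): an observation with positive weight must lie in the fitted support, however small its weight is.

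Earlier work falls into three groups. The first treats the GEV likelihood without covariates, where the critical shapes are $-1$ for existence and $-1/2$ for regularity (Smith, 1985; Dombry, 2015; Bücher and Segers, 2017; Zhang and Shaby, 2022). The second localizes extreme value likelihoods, with kernels (Davison and Ramesh, 2000; Hall and Tajvidi, 2000) or with forests. Gnecco et al. (2024) prove consistency of a forest-weighted generalized Pareto fit with positive shape, for which the support does not move. Castro-Camilo et al. (2022) discuss the practical difficulties caused by a covariate-dependent GEV endpoint, and Hall and Van Keilegom (2009) estimate an endpoint curve directly. The third group studies the number of trees. An infinite regression forest has smaller quadratic risk than a finite one (Scornet, 2016), although classification error need not be monotone in the number of trees (Probst and Boulesteix, 2018).

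Our main contribution is the exact limit of the method over all weights that do not use the responses. For $C^2$ parameter functions, Theorem 1 gives the following rates.

| Shape at $x$ | Best rate that can be guaranteed |
|---|---|
| $-1/4\le\xi<0$ | $n^{-2/(p+4)}$ |
| $-1/2<\xi<-1/4$ | $n^{-2/(p+3-4\xi)}$ |
| $-1<\xi\le-1/2$ | $n^{-2/(p+5)}$ |

The first line is the rate of Stone (1980). To our knowledge, the transition at $-1/4$, inside the regular range, is new. Its origin is as follows. A window of $N$ points, across which the endpoint moves by $h$, contains about $Nh^{1/|\xi|}$ points outside the target support. The usual balance of bias and variance has $h\asymp N^{-1/4}$, and this count then diverges when $\xi<-1/4$. The lower bound shows that one-sided windows, unequal weights and cancellations between biases cannot repair the loss.

Forests can do much worse. Theorem 2 characterizes consistency for a class of honest forests, whatever their splitting criterion, and Theorem 3 gives exact exponents for median forests. We work with exactly GEV responses, as in the first experiment of Vidagbandji et al. (2026), so none of these effects comes from the block maxima approximation. Our examples violate (H) and do not contradict their theorem.

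Section 2 defines the model and the weights. Section 3 states the results, Section 4 proves them, and Section 5 concludes. Two technical proofs are placed in the appendices.

## 2 Statistical framework

### 2.1 The weighted GEV likelihood

For $\theta=(\mu,\sigma,\xi)\in\Theta=\mathbb R\times(0,\infty)\times(-1,\infty)$, let

$$G_\theta(z)=\exp\Big\{-\Big(1+\xi\frac{z-\mu}{\sigma}\Big)_+^{-1/\xi}\Big\},$$

extended by continuity to $\xi=0$. The number $e=\mu-\sigma/\xi$ is the upper endpoint of $G_\theta$ if $\xi<0$ and the lower endpoint if $\xi>0$.

**Assumption 1 (Model).** The pairs $(X_i,Z_i)$ are i.i.d., and $X_i$ is uniform on $\mathcal X=[-1,1]^p$. Given $X_i=y$, the response has law $G_{\theta(y)}$, where $\theta(\cdot):\mathcal X\to\Theta$ is continuous.

Fix an interior point $x$. Write $\theta_0=\theta(x)$, with shape $\xi_0$ and endpoint $e_0$, and let $S(y)$ be the closed support of $G_{\theta(y)}$. Weights are always nonnegative and sum to one. A *local MLE* is a local maximizer of $L_n$ in $\Theta$ at which $L_n$ is finite. We study

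$$D_n=\inf\{|\theta-\theta_0|:\ \theta\text{ is a local MLE}\},\qquad\inf\emptyset=\infty.$$

A lower bound on $D_n$ applies however the local MLE is selected. Our upper bounds are attained by maximizing $L_n$ over a compact neighbourhood of $\theta_0$.

### 2.2 Two classes of weights

**Assumption 2 (Exogenous weights).** The weights are functions of $X_1,\dots,X_n$ and of a random element independent of the sample. They may depend on the true law. We write $\mathcal G$ for the $\sigma$-field generated by the covariates and this element.

This covers kernels, nearest neighbours, and forests grown with any splitting rule on a separate sample. The next class, adapted from Wager and Athey (2018), allows a response to guide the splits of some trees and to be averaged in others.

**Assumption 3 (Honest forests).** There are $B\to\infty$ trees, i.i.d. given the data. Each draws at random two disjoint sets $I,I'$ of $s$ indices, where $s\to\infty$ and $s/n\to0$. Its axis-parallel cuts depend on $(X_i)_{i\in I}$, on $(X_i,Z_i)_{i\in I'}$ and on an independent seed. For constants $\omega,\pi>0$ and $k_0\ge1$:

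1. Each child keeps at least a fraction $\omega$ of the $I$-points of its parent. A point lying on the cut may be discarded.
2. Each leaf keeps between $1$ and $k_0$ of the $I$-points.
3. Given the two subsamples, the earlier cuts on a path and the decision to cut again, each coordinate is used with probability at least $\pi$.

The weight vector is the average, over the trees, of the uniform distribution on the $I$-points in the leaf of $x$. When $B=\infty$, this average is the expectation given the data.

A *median forest* (Duroux and Scornet, 2016) takes $s=2^{k+1}-1$ and ignores $I'$. At each node it draws a coordinate uniformly, cuts at the median $I$-point and discards that point. After $k$ levels each leaf holds one point. Its weights satisfy both assumptions, with $\omega=1/3$, $\pi=1/p$ and $k_0=1$.

## 3 Main results

For $\xi_0\in(-1,0)$, put

$$\alpha_0=-1/\xi_0,\qquad\kappa=\min\{\tfrac12,\max\{\tfrac14,|\xi_0|\}\},\qquad r_n=n^{-2/(p+3+4\kappa)}.$$

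Let $W$ be independent of $X$, with $\mathbb P(W>d)=\exp(-d^{\alpha_0})$ for $d>0$. Set $\gamma=\mathbb EW^{\alpha_0-1}=\Gamma(2+\xi_0)\in(0,1)$ and consider

$$Z=X^{(1)}-\varrho(X)W,\qquad\varrho(y)=1+\gamma y^{(1)}+|y|^2.\tag{2}$$

Since $\varrho\ge3/4$, this is a GEV model with constant shape $\xi_0$. Its location and scale are quadratic polynomials.

**Theorem 1 (Best attainable rate).** *Let $p\ge1$, $\xi_0\in(-1,0)$ and $\varepsilon>0$.*

*(i) In model (2), with $x=0$, there is $c>0$ such that, for every $n$ and all exogenous weights,*

$$\mathbb P(D_n\ge c\,r_n)\ge1-\varepsilon.$$

*(ii) Under Assumption 1, suppose that $\theta(\cdot)$ is $C^2$ near $x$ and has shape $\xi_0$ at $x$. Then there are exogenous weights and a constant $C$, both depending on the model and on $\varepsilon$, such that*

$$\liminf_n\mathbb P(D_n\le C\,r_n)\ge1-\varepsilon.$$

Part (i) concerns one fixed law. Neither additional smoothness nor knowledge of that law can therefore improve the rate.

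For forests, consistency is governed by the hyperplanes through $x$. Let $\mathcal C(x)=\{y\in\mathcal X:y^{(j)}=x^{(j)}\text{ for some }j\}$, and consider the condition

$$S(y)\subset S(x)\quad\text{for every }y\in\mathcal C(x).\tag{C}$$

**Theorem 2 (Number of trees and consistency).** *Suppose that Assumptions 1 and 3 hold, with $p\ge2$ and $\xi_0\ne0$. There are $\beta_-,\beta_+>0$, depending only on $\omega$ and $\pi$, with the following properties.*

*(i) If $B\le s^{\beta_-}$, then $D_n\to0$ in probability.*

*(ii) If (C) holds and $\log B=o(s)$, then $D_n\to0$ in probability.*

*(iii) If (C) fails and $s^{\beta_+}\le B\le\infty$, then $\mathbb P(D_n>c)\to1$ for some $c>0$.*

**Remark 1.** Condition (C) fails whenever the endpoint has nonzero gradient at $x$, since a small move along one coordinate then enlarges the support. The infinite forest is honest, has shrinking leaves and satisfies $\max_iw_i\le s/n$. These properties, which are the ones assumed of the weights by Vidagbandji et al. (2026), thus do not suffice for consistency in the GEV model.

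To state exact exponents, define

$$\zeta(q)=-\log_2\Big(1-\frac{1-2^{-q}}p\Big),\qquad\mathrm{KL}(a)=a\log_2(pa)+(1-a)\log_2\frac{p(1-a)}{p-1}.$$

The function $\zeta$ is increasing and strictly concave, with $\zeta(0)=0$ and $\zeta'(q)=1/\{1+(p-1)2^q\}$. Direct substitution gives

$$\mathrm{KL}(\zeta'(q))=\zeta(q)-q\zeta'(q),\qquad\mathrm{KL}'(\zeta'(q))=-q.\tag{3}$$

Hence $\alpha_0a+\mathrm{KL}(a)$ decreases from $\zeta(\infty)=\log_2\frac p{p-1}$ to $\zeta(\alpha_0)$ on $[0,\zeta'(\alpha_0)]$. Let $a(\beta)$ denote its inverse function.

**Theorem 3 (Median forests).** *Let $Z=X^{(1)}-W$, with $X$ uniform on $\mathcal X$, $p\ge2$ and $\xi_0\in(-1/2,0)$. Consider a median forest with $s\to\infty$, $s^{1+\zeta(\alpha_0)}\le n$ and $B=\lceil s^\beta\rceil$. Let $b_n=\mathbb E\sum_iw_iX_i^{(1)}-x^{(1)}$. Then $b_n=O(s^{-\zeta(1)})$, and the following hold for almost every $x$.*

*(i) If $0<\beta<\zeta(\alpha_0)$, then $D_n/(B^{-1/2}+|b_n|)$ and its reciprocal are bounded in probability.*

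*(ii) If $\zeta(\alpha_0)<\beta<\zeta(\infty)$, then $D_n=s^{-a(\beta)+o_P(1)}$.*

*(iii) If $\beta>\zeta(\infty)$, then $\mathbb P(D_n>c)\to1$ for some $c>0$.*

By concavity, and because $\alpha_0>2$,

$$\zeta'(\alpha_0)<\zeta(\alpha_0)/\alpha_0<\min\{\zeta(\alpha_0)/2,\ \zeta(1)\}.\tag{4}$$

The exponent of the error therefore jumps at $\beta=\zeta(\alpha_0)$. For example, take $p=2$ and $\xi_0=-1/3$. The error has order $s^{-\beta/2}$ for $\beta<\log_2(16/9)\approx0.83$. The exponent then falls from about $0.415$ to $1/9$, and consistency is lost for $\beta>1$.

**Corollary 1 (Quantiles).** *Fix $0<\tau_1<\tau_2<\tau_3<1$. Theorems 1–3 remain true if $|\theta-\theta_0|$ is replaced by $\max_l|G_\theta^{-1}(\tau_l)-G_{\theta_0}^{-1}(\tau_l)|$ in the definition of $D_n$.*

*Proof.* With $u_l=-\log(-\log\tau_l)$, the quantiles are $q_l=\mu+\sigma\int_0^{u_l}\exp(\xi u)\,du$. The ratio

$$\frac{q_3-q_2}{q_2-q_1}=\frac{\int_{u_2}^{u_3}\exp\{\xi(u-u_2)\}\,du}{\int_{u_1}^{u_2}\exp\{\xi(u-u_2)\}\,du}$$

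has positive derivative in $\xi$. So $\theta\mapsto(q_1,q_2,q_3)$ is a diffeomorphism onto an open set. The two distances, truncated at $1$, are therefore comparable. ∎

**Remark 2.** These losses are due to the likelihood. In the setting of Theorem 1(ii), put equal weights on a cube of side $n^{-1/(p+4)}$ centred at $x$. On compact subsets of the interior of $S(x)$, the weighted distribution function has bias and standard deviation $O(n^{-2/(p+4)})$. Matching three of its quantiles estimates $\theta_0$ at that rate. By Lemma 5 below, quantile matching is also consistent for every forest in Theorem 2.

## 4 Proofs

**Notation.** Constants $c,C>0$ may change from line to line. Write $\mathbb P_n[f]=\sum_iw_if(Z_i)$, $G_0=G_{\theta_0}$, and

$$v=\Big(\sum_iw_i^2\Big)^{1/2},\qquad\Omega_n=\max_{i:\,w_i>0}\operatorname{dist}(Z_i,S(x)).$$

For $t>0$, let $\theta^t$ be obtained from $\theta_0$ by the translation of size $t$ that enlarges the support.

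Call a measurable $f$ *admissible* if $\sup_yG_{\theta(y)}[f^2]<\infty$. Then $y\mapsto G_{\theta(y)}[f]$ is continuous, by Scheffé's lemma and the Cauchy–Schwarz inequality. A locally bounded function is admissible if it grows at most polynomially at $-\infty$ and logarithmically at $+\infty$. We use the property

$$\mathbb P_n[f]\to G_0[f]\quad\text{in probability, for every admissible }f.\tag{LLN}$$

### 4.1 Preliminary results

Part (b) of the first lemma adapts Wald's argument, in the form used by Dombry (2015).

**Lemma 1.** *Let $\xi_0\ne0$.*

*(a) We have $D_n\ge c\min(1,\Omega_n)$.*

*(b) Suppose that (LLN) holds and $\Omega_n\to0$ in probability. Then any maximizer $\hat\theta$ of $L_n$ over a compact neighbourhood $K$ of $\theta_0$ converges to $\theta_0$ in probability, and is a local MLE with probability tending to one.*

*Proof.* (a) If $\theta$ is near $\theta_0$ and $L_n(\theta)$ is finite, then $\Omega_n\le|e-e_0|\le C|\theta-\theta_0|$.

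(b) Since $\xi>-1$, the GEV density is bounded and jointly continuous on $K\times\mathbb R$. For $\theta\in K\setminus\{\theta_0\}$, the bounded functions

$$\sup\{\ell_{\theta'}\vee(-M):\ \theta'\in K,\ |\theta'-\theta|\le1/M\}$$

decrease to $\ell_\theta$ as $M\to\infty$, and $G_0[\ell_\theta]<G_0[\ell_{\theta_0}]$. Given $\delta>0$, a finite cover and (LLN) yield $\eta>0$ such that, with probability tending to one,

$$\sup\{L_n(\theta):\ \theta\in K,\ |\theta-\theta_0|\ge\delta\}\le G_0[\ell_{\theta_0}]-2\eta.$$

On $S(x)$, the function $\ell_{\theta^t}$ is a linear combination of $1$, $\log(d+t)$ and $(d+t)^{-1/\xi_0}$, where $d=|z-e_0|$. By monotone convergence we can fix $t$ such that $\theta^t\in K$ and $G_0[\ell_{\theta^t}]>G_0[\ell_{\theta_0}]-\eta$.

Let $f$ be $\ell_{\theta^t}$ composed with the projection onto the closed $t/2$-neighbourhood of $S(x)$. It is admissible, and $L_n(\theta^t)=\mathbb P_n[f]$ when $\Omega_n\le t/2$. Thus $L_n(\theta^t)\to G_0[\ell_{\theta^t}]$ in probability, which forces $|\hat\theta-\theta_0|<\delta$ with probability tending to one. ∎

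When $\xi_0<0$ we use the coordinates $\theta=(e,\lambda,\alpha)$, where $G_\theta(z)=\exp\{-\lambda(e-z)_+^\alpha\}$ and $\alpha=-1/\xi>1$. Near $\theta_0$ this changes distances only by bounded factors. With $d=e-z>0$,

$$\ell_\theta(z)=\log(\lambda\alpha)+(\alpha-1)\log d-\lambda d^\alpha,$$

$$\nabla\ell_\theta(z)=\Big(\frac{\alpha-1}d-\lambda\alpha d^{\alpha-1},\ \ \frac1\lambda-d^\alpha,\ \ \frac1\alpha+(1-\lambda d^\alpha)\log d\Big).\tag{5}$$

Let $\psi(d)=(\psi_1,\psi_2,\psi_3)(d)$ denote (5) at $(\lambda_0,\alpha_0)$. It has mean zero under $G_0$. The letter $Q$ stands for an admissible envelope $Q(z)=C\{1+(e_0-z)_+\}^C$. We write $\theta_i=\theta(X_i)=(e_i,\lambda_i,\alpha_i)$, $\Delta_i=e_i-e_0$ and $W_i=e_i-Z_i$.

Zhang and Shaby (2022) prove local concavity of the likelihood of an i.i.d. GEV sample. We need a version that allows observations outside $S(x)$.

**Lemma 2.** *Suppose that $\xi_0<0$ and (LLN) holds. There are $c>0$ and a ball around $\theta_0$ such that, with probability tending to one,*

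$$c|\theta'-\theta''|^2\le\{\nabla L_n(\theta')-\nabla L_n(\theta'')\}\cdot(\theta''-\theta')\tag{6}$$

*for all $\theta',\theta''$ in the ball at which $L_n$ is finite.*

*Proof.* For a unit vector $u$, let $H(\theta,u,z)=u^\top\nabla^2\ell_\theta(z)u$. The only terms of $H$ that can be unbounded as $d\downarrow0$ are

$$\frac{2u_1u_3}d-\frac{(\alpha-1)u_1^2}{d^2}-\lambda\alpha(\alpha-1)u_1^2d^{\alpha-2},$$

and their sum is at most $u_3^2/(\alpha-1)$. Hence $H\le Q$ for $\theta$ near $\theta_0$.

Moreover $G_0[H(\theta_0,u,\cdot)]<0$. If $\alpha_0>2$ or $u_1=0$, this expectation equals $-G_0[(u\cdot\nabla\ell_{\theta_0})^2]$ by the information identity, and the components of (5) are linearly independent. Otherwise it equals $-\infty$, because $G_0[d^{-2}]=\infty$.

For $z<e_0-2/M$, let $H_M^u(z)$ be the supremum of $H(\theta,u',z)\vee(-M)$ over $|\theta-\theta_0|\le1/M$ and unit vectors $u'$ with $|u'-u|\le1/M$. For other $z$, let $H_M^u(z)=Q(z)$. These functions are admissible and decrease to $H(\theta_0,u,\cdot)$ on $(-\infty,e_0)$. So $G_0[H_M^u]<0$ for some $M$.

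A finite cover of the unit sphere and (LLN) now give $\nabla^2L_n\preceq-c\,\mathrm{Id}$, with probability tending to one, at all points of a fixed ball where $L_n$ is finite. These points are defined by $e>\max_{w_i>0}Z_i$ and form a convex set. Integration along a segment gives (6). ∎

**Proposition 1.** *Suppose that the weights are exogenous, (LLN) holds, $\Omega_n\to0$ in probability and $\alpha_0>2$. Fix $\underline\alpha\in(2,\alpha_0]\setminus\{3\}$. Suppose that, with probability tending to one, all $\theta_i$ with $w_i>0$ lie in a fixed compact subset of $\mathbb R\times(0,\infty)\times[\underline\alpha,\infty)$. For a positive sequence $t\to0$, put*

$$R_n(t)=t+v+\Big|\sum_iw_i(\theta_i-\theta_0)\Big|+\sum_iw_i|\theta_i-\theta_0|^2+\log(1/t)\sum_iw_i|\Delta_i|^{\underline\alpha-1}.$$

*Then $D_n=O_P(R_n(t))$ on the event $\{\Omega_n\le t\}$.*

The proof is in Appendix A. The next lemma shows that two of the three likelihood equations are stable when the endpoint is moved upwards.

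**Lemma 3.** *Let $\xi_0<0$. Let $\hat\theta$ be a local MLE and let $\theta$ satisfy $e\ge\hat e$, both points lying in a small fixed ball around $\theta_0$. Then*

$$|\nabla_{\lambda,\alpha}L_n(\theta)|\le|\theta-\hat\theta|\ \mathbb P_n[Q].$$

*Proof.* The left side vanishes at $\theta=\hat\theta$. Apart from $\log d$, the terms in the last two components of (5) have gradients bounded by an envelope $Q$ on the segment from $\hat\theta$ to $\theta$. For the remaining term,

$$0\le\log(e-z)-\log(\hat e-z)\le\frac{e-\hat e}{\hat e-z}.$$

Finally, the equation $\partial_eL_n(\hat\theta)=0$ gives

$$\mathbb P_n\Big[\frac1{\hat e-z}\Big]=\frac{\hat\lambda\hat\alpha}{\hat\alpha-1}\,\mathbb P_n[(\hat e-z)^{\hat\alpha-1}]\le\mathbb P_n[Q].\qquad∎$$

We now turn accuracy of the estimator into constraints on the weights. Define

$$\phi_1(d)=|d|^{\alpha_0}-1,\qquad\phi_2(d)=1+\alpha_0(1-|d|^{\alpha_0})\log|d|,\qquad m_j(\Delta,\varrho)=\mathbb E\,\phi_j(\varrho W-\Delta).$$

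The functions $m_j$ are $C^1$ on $\mathbb R\times(0,\infty)$. Indeed, the density $g$ of $W$ is absolutely continuous on $\mathbb R$, its derivative lies in some $L^q$ with $q>1$, and both decay exponentially. Each $\phi_j$ has polynomial growth and at worst a logarithmic singularity. One can therefore differentiate $\varrho^{-1}\int\phi_j(u)\,g((u+\Delta)/\varrho)\,du$ under the integral.

**Lemma 4.** *Let $\theta_0=(0,1,\alpha_0)$ and let the weights be deterministic. Let the $Z_i$ be independent and distributed as $\Delta_i-\varrho_iW$, where $|\Delta_i|$ and $|\log\varrho_i|$ are bounded by a fixed constant. If $r$ is below a fixed small constant and $\mathbb P(D_n<r)\ge\varepsilon$, then*

$$\sum_{i:\,w_i>0}(\Delta_i-r)_+^{\alpha_0}\le C_\varepsilon,\qquad v\le C_\varepsilon r,\qquad\Big|\sum_iw_im_j(\Delta_i,\varrho_i)\Big|\le C_\varepsilon r\quad(j=1,2).$$

*Proof.* On $\{D_n<r\}$, every $Z_i$ with positive weight is below $r$. This has probability $\exp\{-\sum_{w_i>0}((\Delta_i-r)_+/\varrho_i)^{\alpha_0}\}$, which proves the first bound.

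Let $T_j=\sum_iw_i\phi_j(r-Z_i)$. Lemma 3, applied at $\theta=(r,1,\alpha_0)$, gives $|T_j|\le Cr\,\mathbb P_n[Q]$ on $\{D_n<r\}$. By Markov's inequality, with $h=Cr/\varepsilon$,

$$\mathbb P(|T_j|\le h)\ge\varepsilon/2,\qquad j=1,2.\tag{7}$$

The variables $r-Z_i$ have uniformly bounded densities. Hence $\phi_1(r-Z_i)$ falls in an interval of length $l$ with probability at most $Cl^{1/\alpha_0}$. Conditioning on all terms of $T_1$ except the one with the largest weight, we deduce from (7) that $\max_iw_i\le C_\varepsilon r$.

The same interval bound keeps the variances of the $\phi_1(r-Z_i)$ away from zero, and their third moments are bounded. The Berry–Esseen inequality gives $\varepsilon/2\le C(h+\max_iw_i)/v$, so $v\le C_\varepsilon r$.

Finally, $\operatorname{Var}T_j\le Cv^2$. By (7) and Chebyshev's inequality, $|\mathbb ET_j|\le C_\varepsilon r$. Since $\mathbb ET_j=\sum_iw_im_j(\Delta_i-r,\varrho_i)$ and $m_j$ is $C^1$, the last bound follows. ∎

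### 4.2 Proof of Theorem 1

**Lower bound.** In model (2), let $M_j(y)=m_j(y^{(1)},\varrho(y))$. Convexity of $|d|^{\alpha_0}$ gives

$$M_1(y)\ge\alpha_0\,\mathbb E\big[W^{\alpha_0-1}\{(\varrho(y)-1)W-y^{(1)}\}\big]=\alpha_0|y|^2.\tag{8}$$

Thus no cancellation is possible in the first equation.

For the second, note that $\phi_2'(W)=\alpha_0E^{\xi_0}(1-E-E\log E)$, where $E=W^{\alpha_0}$ is standard exponential. At $(\Delta,\varrho)=(0,1)$, therefore,

$$\partial_\varrho m_2=-\alpha_0\Gamma'(2),\qquad\partial_\Delta m_2=-\alpha_0\{\Gamma(1+\xi_0)-\Gamma(2+\xi_0)-\Gamma'(2+\xi_0)\}.$$

The derivative in the direction $(1,\gamma)$ equals $-\nu$, where

$$\nu=\alpha_0\gamma\Big\{\frac1{\alpha_0-1}+\frac{\Gamma'}{\Gamma}(2)-\frac{\Gamma'}{\Gamma}(2+\xi_0)\Big\}.$$

We have $\nu>0$ because $\Gamma'/\Gamma$ is increasing. Since $m_2$ is $C^1$, it follows that $|M_2(y)+\nu y^{(1)}|\le\frac\nu2|y^{(1)}|+C|y|^2$ on $\mathcal X$. Hence

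$$M_2(y)\ge\tfrac\nu2|y^{(1)}|-2\nu\,(y^{(1)})_+-C|y|^2.\tag{9}$$

Fix a small $r$, and work on the event where $\mathbb P(D_n<r\mid\mathcal G)\ge\varepsilon/2$. Constants may depend on $\varepsilon$. Lemma 4, applied conditionally, together with (8) and (9), gives

$$v\le Cr,\qquad\sum_iw_i|X_i|^2\le Cr,\qquad\sum_iw_i|X_i^{(1)}|\le Cr+4\sum_iw_i(X_i^{(1)}-r)_+.$$

By Hölder's inequality and the first bound of Lemma 4, the last sum is at most $C\|w\|_{\alpha_0/(\alpha_0-1)}$. This norm is at most $v$ if $\alpha_0\le2$. If $\alpha_0>2$, it is at most $v^{2/\alpha_0}$, by interpolation between $\|w\|_1=1$ and $\|w\|_2=v$. The Cauchy–Schwarz inequality also gives $\sum_iw_i|X_i^{(1)}|\le Cr^{1/2}$. In all cases,

$$\sum_iw_i|X_i^{(1)}|\le Cr^{2\kappa}.$$

By Markov's inequality, at least half of the weight lies in the deterministic set $A=\{y:|y^{(1)}|\le Cr^{2\kappa},\ |y|\le Cr^{1/2}\}$. The number $N_A$ of covariates in $A$ then satisfies $N_A\ge1/(4v^2)\ge cr^{-2}$. Consequently,

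$$\mathbb P(D_n<r)\le\frac\varepsilon2+\mathbb P(N_A\ge cr^{-2})\le\frac\varepsilon2+Cn\,r^{2+2\kappa+(p-1)/2}=\frac\varepsilon2+C\Big(\frac r{r_n}\Big)^{(p+3+4\kappa)/2}.$$

Taking for $r$ a small multiple of $r_n$ proves (i).

**Upper bound.** Write $r=r_n$ and fix $\eta\in(0,1]$. Take a box centred at $x$, with half-width $\eta r^{2\kappa}$ along the gradient of the endpoint and half-width $r^{1/2}$ in the orthogonal directions. If the gradient vanishes, any orientation will do. Give equal weights to the $N$ observations in the box, using arbitrary weights if it is empty.

Then $Nr^2\to\eta$ in probability, so $v=O_P(r)$ and (LLN) holds by Chebyshev's inequality. Taylor's formula and the symmetry of the box give, for the weighted observations,

$$|\theta_i-\theta_0|\le Cr^{1/2},\qquad|\Delta_i|\le C_0r^{2\kappa},\qquad\sum_iw_i(\theta_i-\theta_0)=O_P(r),\tag{10}$$

where $C$ and $C_0$ do not depend on $\eta$. In particular $\Omega_n\to0$ in probability.

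*Case $\alpha_0>2$.* We have $2\kappa\alpha_0\ge2$ and $r^{\sqrt r}\to1$. A union bound gives

$$\mathbb P(\Omega_n>0)\le o(1)+C\eta r^{-2}(C_0r^{2\kappa})^{\alpha_0-C\sqrt r}\le o(1)+C\eta.$$

Choose $\eta$ with $C\eta<\varepsilon/2$. Since $2\kappa(\alpha_0-1)>1$, we can choose $\underline\alpha\in(2,\alpha_0)\setminus\{3\}$ with $2\kappa(\underline\alpha-1)>1$. Then $R_n(r)=O_P(r)$ by (10), and Proposition 1 gives the claim.

*Case $1<\alpha_0\le2$.* Here $\kappa=1/2$. Take $\eta=1$, $t=(C_0+1)r$ and $\theta'=\theta^t$. The distances $d_i=e_0+t-Z_i$ satisfy $W_i+r\le d_i\le W_i+Cr$. Expectations below are conditional on $\mathcal G$.

The functions $d^{\alpha_0-1}$, $\psi_2$ and $\psi_3$ have derivatives bounded by $C(d^{-1}+d^C)$. Since $\mathbb EW_i^{-1}\le C$, replacing $d_i$ by $W_i$ changes their weighted means by $O_P(r)$. At $W_i$ they have bounded variances, and their expectations are smooth in $(\lambda_i,\alpha_i)$. By (10), their weighted means are within $O_P(r)$ of their expectations under $G_0$.

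For the remaining term of the score, put $\varsigma^2=\sum_iw_i\mathbb E(W_i+r)^{-2}$. We have $\mathbb E(W_i+r)^{-1}\le\mathbb EW_i^{-1}-r\,\mathbb E(W_i+r)^{-2}$, and the variance of $\sum_iw_i(W_i+r)^{-1}$ is at most $\varsigma^2/N$. So, for some $T=O_P(1)$,

$$\sum_i\frac{w_i}{d_i}\le\sum_iw_i\mathbb EW_i^{-1}-r\varsigma^2+r\varsigma T\le G_0[1/d]+O_P(r)+\frac{rT^2}4.$$

As $\psi$ has mean zero under $G_0$, we obtain

$$(\partial_eL_n(\theta'))_++|\nabla_{\lambda,\alpha}L_n(\theta')|=O_P(r).\tag{11}$$

Let $\hat\theta$ be the consistent local MLE of Lemma 1. On the event $\hat e\ge e_0+t$, (6) and (11) give $|\hat\theta-\theta'|=O_P(r)$.

On the other event, $e_0+t>\hat e>e_0-C_0r-\min_{w_i>0}W_i$. This minimum is $O_P(r)$: it exceeds $Mr$ with conditional probability $\exp\{-\sum_{w_i>0}\lambda_i(Mr)^{\alpha_i}\}$, and $\alpha_i\le2+C\sqrt r$. Hence $\theta''=(e_0+t,\hat\lambda,\hat\alpha)$ is within $O_P(r)$ of $\hat\theta$, and Lemma 3 gives $\nabla_{\lambda,\alpha}L_n(\theta'')=O_P(r)$. The points $\theta'$ and $\theta''$ have the same endpoint, so (6) and (11) yield $|\theta''-\theta'|=O_P(r)$.

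On both events $D_n=O_P(r)$. ∎

### 4.3 Proof of Theorem 2

A U-statistic of order $m$ with kernel $h$, based on $n$ i.i.d. observations, has variance at most $(m/n)\operatorname{Var}h$ (Hoeffding, 1948). Let $T$ be a statistic of one tree and $\bar T$ its average over the forest. Then

$$\operatorname{Var}\mathbb E[T\mid\text{data}]\le\frac{2s}n\,\mathbb E\big[\mathbb E(T\mid\text{subsamples})^2\big],\qquad\operatorname{Var}\bar T\le\Big(\frac{2s}n+\frac1B\Big)\mathbb ET^2.\tag{12}$$

**Lemma 5.** *Under Assumptions 1 and 3, the leaf of $x$ has expected diameter at most $Cs^{-\beta_0}$, where $\beta_0=\beta_0(\omega,\pi)>0$. Moreover, (LLN) holds.*

The proof is in Appendix B. By Lemma 1, it remains to study $\Omega_n$.

(i) Take $\beta_-=\beta_0/2$. The expected sum of the diameters of the $B$ leaves tends to zero. The endpoint is continuous near $x$, so $\Omega_n\to0$ in probability.

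(ii) Fix a small $\eta>0$. Suppose that the leaf of $x$ contains a point at distance more than $\eta$ from $\mathcal C(x)$. It then contains one of the $2^p$ open cubes of side $\eta$ with a vertex at $x$, and that cube holds at most $k_0$ of the $I$-points. This has probability at most $C\exp(-cs)$ for each tree.

Since $\log B=o(s)$, all weighted covariates are within $\eta$ of $\mathcal C(x)$ with probability tending to one. Under (C), the shape has the sign of $\xi_0$ on the compact set $\mathcal C(x)$, so the endpoint is uniformly continuous near that set. Letting $\eta\downarrow0$ shows that $\Omega_n\to0$ in probability.

(iii) Choose $y$ and $j$ with $y^{(j)}=x^{(j)}$ and $S(y)\not\subset S(x)$. Call an observation *outlying* if $\operatorname{dist}(Z_i,S(x))>\eta$. By continuity near $y$, we can choose $\eta,q>0$ such that an observation is outlying with probability at least $q$, given any value of $X_i^{(j)}$ near $x^{(j)}$.

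In one tree, consider the two $I$-points closest to $x$ in coordinate $j$, one on each side. For large $s$, both exist and are outlying with probability at least $q^2/2$. By (12), the conditional probability of this event given the data is at least $q^2/4$, with probability tending to one.

A path has at most $\log s/\log\{1/(1-\omega)\}$ cuts. Given the subsamples, all cuts on the path to $x$ therefore use coordinate $j$ with probability at least $s^{-\beta_1}$, where $\beta_1=\log\pi/\log(1-\omega)$. In that case the leaf is a slab that contains $x$ and keeps some $I$-point, so it keeps one of the two neighbours.

Hence, with probability tending to one,

$$\mathbb P(\Omega_n\le\eta\mid\text{data})\le\exp(-Bs^{-\beta_1}q^2/4).$$

This also holds for $B=\infty$, since an outlying observation then has positive weight. Take $\beta_+=2\beta_1$. ∎

### 4.4 Proof of Theorem 3

In one tree, let $(X^*,Z^*)$ be the observation in the leaf of $x$, and put $\Delta^*=X^{*(1)}-x^{(1)}$. Let $V$ be the length of this leaf in the first coordinate, and let $J$ be the number of cuts along that coordinate.

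We use the beta representation of Duroux and Scornet (2016). Given the cuts above a cell, its points are independent and uniform. So the relative positions of the cuts on the path are independent variables $U_l\sim\mathrm{Beta}(2^l,2^l)$, $l=k,\dots,1$. They are independent of $J\sim\mathrm{Bin}(k,1/p)$, and $X^*$ is uniform on the leaf. With $\Lambda_\pm=\prod_l(1\pm|2U_l-1|)$,

$$\Lambda_-2^{1-J}\le V\le\Lambda_+2^{1-J}.$$

Since $\mathbb E(2U_l-1)^2\le2^{-l}$, every moment of $\Lambda_+$ is bounded in $k$. Also, the inequalities $|2U_l-1|\le2^{-l/4}$ hold simultaneously with probability at least $\prod_{l\ge1}(1-2^{-l/2})>0$. As $\mathbb E2^{-qJ}=2^{-k\zeta(q)}$, we obtain, for some $c_0\in(0,1)$,

$$\mathbb E|\Delta^*|^q\le C_qs^{-\zeta(q)}\quad(q\ge1),\qquad\mathbb P(V\ge c_02^{-J}\mid J)\ge c_0.\tag{13}$$

In particular $b_n=O(s^{-\zeta(1)})$.

At most $B$ weights are nonzero, and two different trees select the same observation with probability at most $s/n$. Thus $v^2\ge1/B$ and $\mathbb Ev^2\le1/B+s^{-\zeta(\alpha_0)}$. By (12),

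$$\sum_iw_i\Delta_i=b_n+O_P\big(B^{-1/2}+s^{-\zeta(\alpha_0)/2}\big).\tag{14}$$

Choose $\underline\alpha\in(2,\alpha_0]\setminus\{3\}$ with $\underline\alpha-1>\alpha_0/2$. Concavity gives $\zeta(\underline\alpha-1)>\zeta(\alpha_0)/2$. The inequality $(1-\frac3{4p})^2<1-\frac1p$ gives $\zeta(2)>\zeta(\infty)/2$. Hence, whenever $t$ is a negative power of $s$,

$$R_n(t)=O_P\big(t+B^{-1/2}+s^{-\zeta(\alpha_0)/2}+|b_n|\big).\tag{15}$$

**Part (i).** Put $\rho_n=B^{-1/2}+|b_n|$. By (13), $\mathbb P(\Omega_n>0)\le B\,\mathbb E|\Delta^*|^{\alpha_0}\to0$. Proposition 1 with $t=s^{-\beta/2}$ gives $D_n=O_P(\rho_n)$.

For the converse, translate the responses so that $e_0=0$. We have $m_1(\Delta,1)=-\alpha_0\gamma\Delta+O(\Delta^2)$. By Lemma 4, the inequality $\mathbb P(D_n<r\mid\mathcal G)\ge\varepsilon$ implies

$$v+\Big|\sum_iw_i\Delta_i\Big|\le C_\varepsilon r+C\sum_iw_i\Delta_i^2.$$

The last sum is $o_P(\rho_n)$ by (13). By (14) and $v\ge B^{-1/2}$, the ratio of $\rho_n$ to the left side is bounded in probability. If $r$ is a small enough multiple of $\rho_n$, the display therefore has probability at most $\varepsilon$ for large $n$. Then $\mathbb P(D_n<r)\le2\varepsilon$.

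**Part (ii), upper bound.** Let $0<a<a(\beta)$ and $t=s^{-a}$. Choose $q>\alpha_0$ with $\zeta'(q)=a$. By (13) and (3),

$$\mathbb P(\Omega_n>t)\le B\,\mathbb E(\Delta^*-t)_+^{\alpha_0}\le B\,t^{\alpha_0-q}\,\mathbb E|\Delta^*|^q\le Cs^{\beta-\alpha_0a-\mathrm{KL}(a)}\to0.$$

Proposition 1, (15) and (4) give $D_n=O_P(s^{-a})$.

**Part (ii), lower bound.** Let $V^+$ be the distance from $x^{(1)}$ to the right end of the leaf. For a fixed tree, the points $x$ with $J=j$ form a union of leaves, and $V^+<k^{-3}V$ on a fraction $k^{-3}$ of each leaf. The law of $J$ does not depend on $x$. So the average over $x$ of $\mathbb P(V^+<k^{-3}V\mid J=j)$ is $k^{-3}$. By Markov's inequality and the Borel–Cantelli lemma, almost every $x$ satisfies

$$\max_{j\le k}\mathbb P(V^+<k^{-3}V\mid J=j)\le k^{-1/2}\quad\text{for all large }k.$$

Fix such an $x$ and a number $a\in(a(\beta),\zeta'(\alpha_0))$. Put $j=\lfloor ak\rfloor$ and $\delta=c_0k^{-3}2^{-j}/4=s^{-a+o(1)}$. Stirling's formula gives $\pi_j:=\mathbb P(J=j)=s^{-\mathrm{KL}(a)+o(1)}$.

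Given $J=j$, we have $V^+\ge k^{-3}V\ge4\delta$ with probability at least $c_0/2$ for large $k$. Given such a leaf, $\Delta^*\ge2\delta$ with probability at least $k^{-3}/2$. Independently, $W<\delta$ with probability at least $\delta^{\alpha_0}/2$. The event $A=\{J=j,\ Z^*>x^{(1)}+\delta\}$ therefore satisfies

$$\mathbb P(A)\ge\pi_j\,s^{-\alpha_0a+o(1)}.$$

The variable $J$ remains binomial given the subsamples, so $\mathbb P(A\mid\text{subsamples})\le\pi_j$. By (12) and (4),

$$\frac{\operatorname{Var}\mathbb P(A\mid\text{data})}{\mathbb P(A)^2}\le\frac{2s}n\,\frac{\pi_j}{\mathbb P(A)}\le s^{\alpha_0a-\zeta(\alpha_0)+o(1)}\to0.$$

Moreover $B\,\mathbb P(A)\ge s^{\beta-\alpha_0a-\mathrm{KL}(a)+o(1)}\to\infty$. The trees are independent given the data, so $A$ occurs in some tree with probability tending to one. Then $\Omega_n>\delta$, and $D_n\ge c\delta$ by Lemma 1. Letting $a$ tend to $a(\beta)$ in the two bounds proves (ii).

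**Part (iii).** Take $j=0$ and $\delta=(1-x^{(1)})/4$. Given $J=0$, the variable $X^{*(1)}$ is uniform on $[-1,1]$. Hence $\mathbb P(A)\ge c\pi_0\ge cs^{-\zeta(\infty)}$. The same second moment argument shows that $\Omega_n>\delta$ with probability tending to one. ∎

## 5 Conclusion

In conditional GEV models, the moving support limits what weighted maximum likelihood can achieve. For $\xi<-1/4$, no exogenous weights can guarantee the usual nonparametric rate, and Theorem 1 gives the exact loss. For the honest forests studied here, adding trees can turn a consistent estimator into an inconsistent one. Extending the theorem of Vidagbandji et al. (2026) to moving endpoints thus requires a restriction on the number of trees or on the geometry of the supports.

Several questions remain. Theorem 1 does not cover $\xi\ge0$ or weights that use the responses being fitted, and the weights attaining its rate are not data-driven. Theorem 3 leaves out the two critical values of $\beta$. We have also not treated block sizes that grow with $n$.

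## Appendix A. Proof of Proposition 1

On $\{\Omega_n\le t\}$, the value $L_n(\theta^{2t})$ is finite. Outside an event of vanishing probability, Lemmas 1 and 2 then give

$$D_n\le2t+C|\nabla L_n(\theta^{2t})|.$$

It suffices to bound $\mathbb E[\,|\nabla L_n(\theta^{2t})|;\ \Omega_n\le t\,]$ by $CR_n(t)$. All expectations are conditional on $\mathcal G$, on the event that the weighted $\theta_i$ lie in the given compact set.

We have $\nabla L_n(\theta^{2t})=\sum_iw_i\psi(W_i+\delta_i)$, where $\delta_i=2t-\Delta_i$ is bounded. The $W_i$ have uniformly bounded positive moments, and their densities at $d$ are at most $Cd^{\underline\alpha-1}$. Also $|\psi^{(l)}(d)|\le C(d^{-1-l}+d^C)$ for $l=0,1,2$. We split each term according to whether $W_i\le2|\delta_i|$.

On $\{\Omega_n\le t\}$ we have $W_i+\delta_i\ge t$, and

$$\mathbb E\big[|\psi(W_i+\delta_i)|;\ W_i\le2|\delta_i|,\ W_i+\delta_i\ge t\big]\le C|\delta_i|^{\underline\alpha-1}\log(1/t).$$

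The remaining variables $Y_i=\psi(W_i+\delta_i)\mathbb 1\{W_i>2|\delta_i|\}$ are independent. They have bounded second moments because $\underline\alpha>2$, so $\mathbb E|\sum_iw_i(Y_i-\mathbb EY_i)|\le Cv$.

To compute their means, expand $\psi$ to first order around $W_i$. Since $\underline\alpha\ne3$, the expected remainder is at most

$$C\delta_i^2\,\mathbb E\big[W_i^{-3}+W_i^C;\ W_i>2|\delta_i|\big]\le C\big(\delta_i^2+|\delta_i|^{\underline\alpha-1}\big).$$

Removing the indicator from the two leading terms costs at most $C|\delta_i|^{\underline\alpha-1}$. Thus

$$\mathbb EY_i=\mathbb E\psi(W_i)+\delta_i\,\mathbb E\psi'(W_i)+O\big(\delta_i^2+|\delta_i|^{\underline\alpha-1}\big).$$

Both expectations on the right are smooth functions of $(\lambda_i,\alpha_i)$ on $\{\alpha>2\}$, and the first vanishes at $(\lambda_0,\alpha_0)$. For a fixed matrix $\Sigma$, therefore,

$$\mathbb EY_i=\Sigma(\theta_i-\theta_0)+O\big(t+|\theta_i-\theta_0|^2+|\Delta_i|^{\underline\alpha-1}\big).$$

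Sum these bounds with weights $w_i$ and use $t^{\underline\alpha-1}\log(1/t)\le Ct$. ∎

## Appendix B. Proof of Lemma 5

The diameter bound follows the argument of Wager and Athey (2018). We use the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5). Except with probability $8(s+1)^{2p}\exp(-s^{1/3}/32)$, the fraction of $I$-points in every axis-parallel box is within $s^{-1/3}$ of the probability of that box.

Let $h=\lfloor\log s/\{4\log(1/\omega)\}\rfloor$. Every cell of depth at most $h$ keeps at least $s^{3/4}$ points, so it is not a leaf when $s$ is large. Outside the exceptional event, each of the first $h$ cuts multiplies the volume, and hence the side being cut, by at most $1-\omega/2$.

If $J_j$ of these cuts use coordinate $j$, then Assumption 3 gives

$$\mathbb E(1-\omega/2)^{J_j}\le(1-\pi\omega/2)^h\le Cs^{-\beta_0}$$

for some $\beta_0(\omega,\pi)>0$. Summing over $j$ proves the diameter bound.

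Now let $f$ be admissible, and let $T$ be the average of $f(Z_i)$ over the $I$-points in the leaf of $x$. By honesty, $\mathbb ET^2\le\sup_yG_{\theta(y)}[f^2]$, and $\mathbb ET$ is the expected average of $G_{\theta(X_i)}[f]$ over these points. The diameter bound and continuity give $\mathbb ET\to G_0[f]$. Since $\mathbb P_n[f]=\bar T$, (12) proves (LLN). ∎
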